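# PARTIAL LOCK-IN: POLYNOMIAL RECOVERY OF ACCESS ON CONNECTED PROMPT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy learner with a safe fallback can stop attempting a task before it has learned it. For one prompt with initial competence $q_0$, expected-update GRPO then needs time $\exp[\Theta(1/q_0)]$ to collect exposure $\Theta(1/q_0)$. We ask whether this lock-in can be *partial*: can a network keep attempting some prompts while starving the rest? On a prompt distribution with positive Cheeger constant, it can do so only for polynomial time. For ReLU policies of depth $D$ and any width, the time spent at intermediate access is at most exposure to the power $1+D/2$, up to logarithms. This holds for expected updates and, under an explicit step-size bound, for sampled GRPO. When competence develops as in the one-prompt model, expected updates converge globally, in time $\widetilde O(q_0^{-(1+D/2)})$, from every initialization that beats the fallback in an explicit potential. The exponent is optimal at every depth. Gaps in the prompt distribution polynomially narrower than $q_0^{D/2}$ preserve the bound, whereas polynomially wider gaps can restore a stretched-exponential barrier.

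## 1 INTRODUCTION

On-policy training determines which behaviors a model gets to practice. Anonymous (2026) isolates one consequence, *selection–development lock-in* (SDL). A policy either takes a fallback worth $1/2$ or makes an attempt that succeeds with probability $q$. Attempts improve $q$, but GRPO (Shao et al., 2024) suppresses them while $q<1/2$. Reaching $q=1/2$ from $q_0$ costs exposure $\tau_{\rm rev}$ and time $T_{\rm rev}$, where

$$\tau_{\rm rev}=\Theta(q_0^{-1}),\qquad T_{\rm rev}=\exp[\Theta(q_0^{-1})].\tag{1}$$

That theory tracks a single access probability, while the accompanying experiments use a network with one access probability per prompt. Such a network could fail in a second way. It could learn to attempt the prompts it can solve and to abandon the others. Average access would look healthy while the hard prompts starved. We ask how long this partial lock-in can last.

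The answer depends on the geometry of the prompts. If they form a connected population, a network that attempts some and declines others must be undecided on a layer between them. This layer supplies experience. Thinning it requires large weights, and we show that the squared weight norm grows only in proportion to the failed attempts that the network trains on, up to logarithms. The network therefore cannot shut out the hard prompts without practicing.

We make three contributions: (1) we prove polynomial-time global convergence for a many-prompt version of the SDL model with a deep ReLU gate; (2) we determine the worst-case time exponent, $1+D/2$, and the critical gap width, $q_0^{D/2}$; (3) we prove the underlying inequality between time and exposure for fully shared networks and sampled updates, with no assumption on which prompts are hard.

## 2 RELATED WORK

**Lock-in and abstention.** Anonymous (2026) proves Eq. (1) and extends it to general learners under assumed power laws for the drifts. Chen & Li (2026) solve a race between attempting and solving in a product Bernoulli model. Che et al. (2026) show that an abstention action can extinguish the reward gradient and the KL anchor together. These works explain how attempts disappear. We bound how long their disappearance can be confined to part of a population.

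**Convergence of policy optimization.** Softmax policy gradient can need exponential time even in tabular problems (Li et al., 2023). Neural guarantees typically use linearized or mean-field regimes (Wang et al., 2020; Agazzi & Lu, 2021). Huang et al. (2026) show that a smooth spectrum of difficulties prevents plateaus on compositional tasks. Our guarantee holds at every width and depth. Easy prompts transfer no competence in our canonical model and help only through access.

**Boundary layers and isoperimetry.** Liu et al. (2026) and Kühn et al. (2026) derive $t^{-1/3}$ laws in supervised softmax models. The latter identify a shrinking boundary layer as the cause. Our exposure scale at $D=1$, namely $t^{2/3}$, is the integral of that rate. Our upper bounds on time need no teacher, alignment ansatz, or regular decision boundary. Related geometric assumptions appear in work on robustness (Bubeck & Sellke, 2021) and self-training (Wei et al., 2021).

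**Norm growth.** Bounding a squared norm by a mistake count goes back to the perceptron (Novikoff, 1962). We use the weighted norm and Euler identity of Kunin et al. (2023), which extend the homogeneous analysis of Lyu & Li (2020) to networks with biases.

## 3 PROBLEM FORMULATION

### 3.1 Prompts, access, and exposure

Prompts $x\in\mathbb R^d$ have law $\mu$, with $\mathbb E\|x\|<\infty$. The policy is $\pi=\operatorname{softmax}(z)$, where

$$u_0=x,\qquad v_k=W_ku_{k-1}+b_k,\qquad u_k=\max(v_k,0),\qquad z=v_D\in\mathbb R^{K+1}.$$

Widths are arbitrary. Hidden biases may be omitted, but the output bias is always trained. We measure the parameters by

$$N(\theta)=\sum_{k=1}^D\big(\|W_k\|_F^2+k\|b_k\|^2\big),\qquad N_0=N(\theta(0)).$$

Action $0$ is the fallback and earns $1/2$. The other actions are *attempts* and earn $1$ (success) or $0$ (failure). Their success probabilities may depend on the prompt, the action, and earlier training. Write $p(x)=\sigma(L(x))$ for the attempt probability, where $\sigma$ is the logistic function. Write $q(x)$ for the success probability given an attempt. Mean access and success are $\bar p=\mathbb E[p]$ and $S=\mathbb E[pq]$.

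A group consists of $G\ge2$ independent rollouts on one prompt. It is *informative* if its rewards are not all equal. GRPO uses $\widehat A_i=(r_i-\bar r)/s_r$, where $s_r$ is the population standard deviation, and sets $\widehat A_i=0$ in uninformative groups. Section 4 also allows *mean-centered* advantages $r_i-\bar r$. In both cases the score update is $J^\top g$, where

$$g=\frac1G\sum_{i=1}^G\widehat A_i\,e_{a_i},\qquad J=\frac{\partial z}{\partial\theta}.$$

At ReLU kinks, $J$ may be any convex combination of backpropagation Jacobians, chosen measurably in time and prompt. We consider two dynamics.

- **Sampled updates.** Each step adds $\eta$ times the average update over $M$ fresh groups and advances time by $\eta$. The *exposure* $\tau$ increases by $\eta/M$ for each informative group containing a failure.
- **Expected updates.** The trajectory is any absolutely continuous solution of $\dot\theta=\mathbb E[J^\top g]$. Here $\dot\tau$ is the probability of such a group, so $\dot\tau\le G\,\mathbb E[p(1-q)]$.

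At small $p$ and $q$, this clock agrees to leading order with that of Anonymous (2026), up to a factor $G$.

### 3.2 Partial lock-in and connected prompts

**Definition 1 (Duration of partial lock-in).** *Set*

$$P(t)=\int_0^t\bar p(s)\,(1-\bar p(s))\,ds.$$

The time spent with $\bar p\in[\varepsilon,1-\varepsilon]$ is at most $P(t)/[\varepsilon(1-\varepsilon)]$.

**Definition 2 (Connected prompts).** *A law $\nu$ is $\kappa$-connected if every bounded Lipschitz function $f$ satisfies*

$$\inf_{a\in\mathbb R}\mathbb E_\nu|f-a|\le\kappa\,\mathbb E_\nu|\nabla f|,$$

*where $|\nabla f|$ is the local slope. A law $\mu$ is $(\kappa,\omega)$-connected if it can be coupled with such a $\nu$ at distance at most $\omega$ almost surely.*

The best $\kappa$ is the inverse Cheeger constant. It equals $\sqrt{\pi/2}$ for the standard Gaussian in every dimension and half the length for a uniform interval. It is finite for every log-concave law (Bobkov, 1999), and hence for Lipschitz images of such laws. The parameter $\omega$ permits gaps.

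### 3.3 A canonical construction with many prompts

Take $K=1$, so that the network is a gate deciding whether to attempt. Partition the prompts into arbitrary measurable sets $A_0,\dots,A_m$, with $m\ge1$. Prompts in $A_0$ are already solved, with $q=1$. Prompts in $A_j$ require skill $j$, with competence $q_j=\sigma(h_j)$. The gate follows expected GRPO updates, and

$$\dot h_j=\rho^{-1}\,\mathbb E\big[\mathbf 1_{A_j}\,\bar g_h(p,q_j)\big],\qquad Q=\sum_{j=1}^m\frac1{q_j(0)}.\tag{2}$$

Here $\rho>0$ is a learning-rate ratio. The functions $\bar g_\ell(p,q)$ and $\bar g_h(p,q)$ are the expected GRPO scores for the selection and competence logits. With the single prompt $x=0$ and no hidden biases, this is the system behind Eq. (1), with ratio $2\rho$.

Throughout, $c$ and $C$ denote positive constants depending only on $G,D,\rho$. Define

$$F(p,q)=\int_0^p\frac{\bar g_\ell(y,q)}{y(1-y)}\,dy,\qquad \Psi=\mathbb E[F(p,q)],\qquad\Psi_*=F(1,1).$$

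**Proposition 1 (Selection potential).** *The potential $\Psi$ is nondecreasing in time, and*

$$\Psi\le C\bar p,\qquad c(1-S)\le\Psi_*-\Psi\le C(1-S).\tag{3}$$

The policy that always falls back has $\Psi=0$. For $G=2$, the condition $\Psi>0$ says exactly that mean reward exceeds $1/2$. For every $G$, it holds if the gate is constant and $\mu(A_0)>1/2$. Appendix B gives the proofs.

### 3.4 Recovery time

**Theorem 1 (Global polynomial recovery).** *There are constants $C_1,C_2$, depending only on $G,D,\rho$, with the following property. For $t\ge2$, set*

$$B_t=C_1(Q+N_0+m\log t),\qquad\Lambda_t=C_2(B_t\log t)^{D/2}.$$

*If $\mu$ is $(\kappa,\omega)$-connected, $\omega\Lambda_t\le1$, and $\Psi(t_0)>0$ for some $t_0<t$, then*

$$1-S(t)\le\frac{C\,B_t\,(1+\kappa\Lambda_t)}{\Psi(t_0)\,(t-t_0)}.\tag{4}$$

For $\omega=0$, a policy whose potential ever becomes positive therefore converges to perfect success. The skills need not border the solved prompts, and width enters only through the initial state.

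The proof first bounds the total exposure that the skills can consume. Theorem 3 below converts this into a bound on $P(t)$. The potential keeps $\bar p$ away from zero, so $\bar p$ must approach one (Appendix D).

Now take one skill with initial competence $q_0\to0$, and let $T_{\rm rev}$ be the time at which it reaches $1/2$. Fix $\kappa$, $N_0$, $\mu(A_1)>0$, and a positive lower bound on $\Psi(0)$. Since $1-S\ge\mu(A_1)(1-q_1)$, Eq. (4) gives

$$T_{\rm rev}=O\big(q_0^{-(1+D/2)}\log^{D/2}(1/q_0)\big)\quad\text{if}\quad\omega\le c\,\big(q_0/\log(1/q_0)\big)^{D/2}.\tag{5}$$

**Theorem 2 (Both exponents are sharp).** *Let $0\le\omega\le1$, $A_0=[-3,0]$, and $A_1=(\omega,1+\omega]$. The uniform law on $A_0\cup A_1$ is $(2,\omega)$-connected. At every depth $D$, there is an initialized network, independent of $q_0$ and $\omega$, for which $\Psi(0)\ge c$ and, for all small $q_0$,*

$$T_{\rm rev}\ge\max\left\{\frac{c\,q_0^{-(1+D/2)}}{\log(1/q_0)},\ \exp\big(c\,\omega\,q_0^{-D/2}\big)\right\}.\tag{6}$$

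In this network, exposure $U$ raises the slope of the gate to at least $cU^{D/2}$. Further exposure comes only from a layer of roughly reciprocal width, which a wider gap empties (Appendix E). For connected prompts and positive initial potential, the worst case is thus

$$\boxed{T_{\rm rev}=\widetilde\Theta\big(q_0^{-(1+D/2)}\big).}$$

The support valley survives on individual prompts. In the example with $\omega=0$, access to each fixed hard prompt falls to $\exp[-\Omega(q_0^{-D/2})]$, although recovery takes polynomial time.

## 4 THEORETICAL ANALYSIS

We return to the general network of Section 3.1. Selection and development may now share all their parameters, and no development rule is assumed.

### 4.1 Exposure limits the sharpness of selection

Fix a horizon $t\ge1$. For expected updates, let $\lambda=\log(G(K+1)t)$. For sampled updates, take $\eta\le1$ and $\delta\in(0,1)$, and let $\lambda=\log(2G(K+1)Mt/(\eta\delta))$. Fix an exposure budget $B\ge\max\{N_0,\lambda\}$, and put

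$$R=100D^2G^2\lambda B,\qquad\Lambda=\sqrt2\,R^{D/2}.$$

For sampled updates only, assume that

$$\|x\|\le x_{\max},\qquad\eta D(1+x_{\max})^2(4R)^{D-1}\le\lambda.\tag{7}$$

This permits a constant step at $D=1$ and a polynomially small step at greater depth. Sampled iterates are held constant between updates, and the times $s,t$ below are multiples of $\eta$.

**Proposition 2 (Exposure controls the norm).** *For any prompt law, every $s\le t$ with $\tau(s)\le B$ satisfies*

$$N(\theta(s))\le R,\qquad\int_0^s\mathbb E[p(1-p)]\le51DG^2B.\tag{8}$$

*For sampled updates, this holds simultaneously for all such $s$ with probability at least $1-\delta$.*

Each informative group adds $O(\lambda)$ to $N$, in units of its learning rate. It remains to count informative groups without a failure. Every such group lowers the fallback bias, and only groups with a failure can raise it. Since this bias is at most $\sqrt N$ in magnitude, the resulting inequality closes (Appendix C).

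### 4.2 Connectedness limits partial lock-in

**Lemma 1 (Undecided prompts).** *If $\mu$ is $(\kappa,\omega)$-connected and $L$ is $\Lambda$-Lipschitz, then*

$$\bar p(1-\bar p)\le(1+\kappa\Lambda)\,e^{3\omega\Lambda}\,\mathbb E[p(1-p)].$$

The bound $N\le R$ makes $L$ $\Lambda$-Lipschitz. Integrating Lemma 1 against Eq. (8) therefore gives the general result.

**Theorem 3 (Time–exposure inequality).** *In the setting of Proposition 2, let $\mu$ be $(\kappa,\omega)$-connected with $\omega\Lambda\le1$. With the same probability, for all $s\le t$,*

$$\boxed{\tau(s)\le B\quad\Longrightarrow\quad P(s)\le C\,B\,\big(1+\kappa(\lambda B)^{D/2}\big).}\tag{9}$$

The theorem also applies cluster by cluster. Suppose that $\mu\ge\alpha\mu'$ and only $\mu'$ is connected. Then $\mathbb E_{\mu'}[p(1-p)]\le\mathbb E_\mu[p(1-p)]/\alpha$, so Eq. (9) holds for mean access under $\mu'$ with an extra factor $1/\alpha$. Prolonged starvation must therefore affect a connected cluster almost entirely.

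**Corollary 1 (Fully shared networks).** *Consider expected updates with mean-centered advantages, fixed success probabilities for each prompt–action pair, and a $\kappa$-connected law. If initial mean reward is $1/2+\Delta$ with $\Delta>0$, then*

$$\int_0^t(1-\bar p)\le\frac C\Delta\,B\big(1+\kappa(\lambda B)^{D/2}\big),\qquad B=\max\{\tau(t),N_0,\lambda\}.$$

Such a network cannot keep declining a constant fraction of prompts unless it receives exposure $\widetilde\Omega(t^{2/(D+2)})$. In Eq. (1), exposure at reversal is only logarithmic in time.

**Table 1: Prompt geometry and recovery time.** Orders refer to the canonical construction with one skill and $q_0\to0$.

| Prompt law | Initial potential | Reversal time |
|---|---|---|
| Connected, or $\omega=q_0^a$ with $a>D/2$ | At least a positive constant | $\widetilde\Theta(q_0^{-(1+D/2)})$ in the worst case |
| $\omega=q_0^a$ with $0\le a<D/2$ | At least a positive constant | Can exceed $\exp(c\,q_0^{-(D/2-a)})$ |
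| Connected | Negative | Can be $\exp[\Theta(1/q_0)]$, by Eq. (1) |

## 5 FINITE PROMPT SETS

A training set of distinct prompts is disconnected, but a network of bounded norm cannot exploit this if the set is large.

**Proposition 3 (Sampled prompts).** *Let $\mu$ be the empirical law of $n$ independent draws from a $\kappa$-connected law supported in $\|x\|\le x_{\max}$. With probability at least $1-\delta$, every network with $N(\theta)\le R$ satisfies*

$$\bar p(1-\bar p)\le(1+\kappa\Lambda)\big(\mathbb E_\mu[p(1-p)]+\xi\big),\qquad\xi=C\,\frac{K(1+x_{\max})\Lambda+\sqrt{\log(3/\delta)}}{\sqrt n}.$$

On this event, Eq. (9) holds with the additional term $(1+\kappa\Lambda)\xi s$. For fixed $K,\kappa,x_{\max}$, a set of $\widetilde O(B^{2D}/\varepsilon^2)$ prompts makes this term at most $\varepsilon s$. Appendix F gives the proof.

We report no new experiments. The MNIST policy of Anonymous (2026) has the architecture of Section 3.1, with $D=3$ and $K=10$. In its slowest runs, mean access falls below $10^{-4}$, so those runs show total lock-in. We have not checked connectedness or Eq. (7) for that experiment.

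## 6 CONCLUSION

On connected prompts, the exponential separation between exposure and time requires almost all prompts to be abandoned together. A network that divides the population receives polynomial exposure. Depth determines both the rate of this exposure and the narrowest gap that can cut it off.

**Limitations and future work.** Theorems 1 and 2 concern expected updates, as does Eq. (1). For sampled updates, we bound partial lock-in but do not exclude total collapse. For fully shared networks, we guarantee exposure but not that it produces competence. The lower bound uses networks without hidden biases, and logarithmic factors remain open. Normalization layers and adaptive optimizers are not covered.

## A NETWORK AND GROUP IDENTITIES

**Euler identity.** Let $\Gamma$ fix each $W_k$ and multiply each $b_k$ by $k$, so that $N=\langle\theta,\Gamma\theta\rangle$. In the direction $\Gamma\theta$, the backpropagated derivative of $v_k$ is $kv_k$. Indeed, by induction it equals $W_ku_{k-1}+kb_k+(k-1)W_ku_{k-1}$. The derivative of $u_k$ is then $ku_k$ for any choice of slope at zero. Hence

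$$J\,\Gamma\theta=Dz.\tag{10}$$

**Lipschitz bounds.** Suppose that $N\le R$ and $R\ge1$. The function $L=\log\sum_{a\ge1}e^{z_a}-z_0$ is $\sqrt2$-Lipschitz in $z$, and so $\sqrt2R^{D/2}$-Lipschitz in $x$.

Also $1+\|u_k\|\le2\sqrt R\,(1+\|u_{k-1}\|)$, and backpropagation to layer $k$ multiplies norms by at most $R^{(D-k)/2}$. Summing over layers gives

$$\|J\|_{\rm op}^2\le D(1+\|x\|)^2(4R)^{D-1}.\tag{11}$$

**Chain rule.** An absolutely continuous function has derivative zero almost everywhere on its zero set. Induction over layers therefore gives $\dot z=J\dot\theta$ for each $x$ and almost every time, whichever slopes are used at kinks (see Bolte & Pauwels, 2021). Equation (11) and Fubini's theorem justify differentiating the prompt averages below.

**Advantages.** Both advantage rules satisfy $\sum_i\widehat A_i=0$ and $G^{-1}\sum_i|\widehat A_i|\le1$. Their positive and negative parts each average at most $1/2$. With $Z=\max_i\log(1/\pi(a_i\mid x))$, it follows that

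$$\|g\|\le1,\qquad|g_0|\le\tfrac12,\qquad\langle z,g\rangle=\frac1G\sum_i\widehat A_i\log\pi(a_i\mid x)\le\frac Z2.\tag{12}$$

A union bound over rollouts and actions gives

$$\mathbb P(Z>y)\le G(K+1)e^{-y}.\tag{13}$$

An informative group without a failure has $n$ successes and $G-n$ fallbacks, where $1\le n<G$. Its fallback component is $-\sqrt{n(G-n)}/G$ for GRPO and $-n(G-n)/(2G^2)$ for mean-centered advantages. In either case,

$$g_0\le-1/(4G).\tag{14}$$

## B THE SELECTION POTENTIAL AND THE DEVELOPMENT RATE

### B.1 Proof of Proposition 1

For $K=1$ we have $g=(-g_\ell,g_\ell)$. Consider a group with $n$ attempts, whose successes exceed its failures by $k$. If $n\in\{0,G\}$, then $g_\ell=0$. Otherwise $\bar r=1/2+k/(2G)$ and $s_r^2=(nG-k^2)/(4G^2)$, which give

$$g_\ell=\frac{(G-n)\,k}{G\sqrt{nG-k^2}},$$

as in Anonymous (2026, Eq. 23). This expression is odd and strictly increasing in $k$.

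Let $\phi_n(q)$ be its mean when the number of successes is $\mathrm{Binomial}(n,q)$. The derivative $\phi_n'$ is $n$ times an average of positive increments, so it is positive on $[0,1]$. Therefore

$$f(p,q):=\frac{\bar g_\ell(p,q)}{p(1-p)}=\sum_{n=1}^{G-1}\binom Gn p^{n-1}(1-p)^{G-n-1}\phi_n(q)$$

is a polynomial satisfying

$$c\le\partial_qf\le C,\qquad f(p,1-q)=-f(p,q)\qquad\text{on }[0,1]^2.\tag{15}$$

In particular, $f(p,1/2)=0$ and $c\le f(p,1)\le C$. Thus $F\le Cp$. Moreover,

$$F(1,1)-F(p,q)=\int_p^1f(y,1)\,dy+\int_0^p\!\!\int_q^1\partial_qf(y,q')\,dq'\,dy$$

lies between constant multiples of $(1-p)+p(1-q)=1-pq$. This proves Eq. (3).

Since $\partial F/\partial L=\bar g_\ell$, the chain rule gives

$$\dot\Psi=\|\dot\theta\|^2+\mathbb E[\partial_qF\,\dot q].$$

The last term is nonnegative by Eqs. (15) and (16). □

Equation (15) also gives $F(p,q)\ge-F(p,1)$. A constant gate $p_0$ therefore has $\Psi\ge(2\mu(A_0)-1)F(p_0,1)$. For $G=2$, direct substitution gives $F=p(2q-1)$.

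### B.2 Two-sided development bounds

The competence score is $1-q$ for a success and $-q$ for a failure. Successes have nonnegative advantages and failures have nonpositive advantages. By exchangeability,

$$\bar g_h=(1-q)\,\mathbb E\big[|\widehat A_1|;\,r_1=1\big]+q\,\mathbb E\big[|\widehat A_1|;\,r_1=0\big].$$

Always $|\widehat A_1|\le G/2$. If $r_1\in\{0,1\}$ and $r_2\ne r_1$, then $|r_1-\bar r|\ge1/(2G)$ and $s_r\le1/2$, so $|\widehat A_1|\ge1/G$.

For an outcome of probability $a$, the corresponding expectation thus lies in $[a(1-a)/G,\,Ga/2]$. Substituting $a=pq$ and $a=p(1-q)$, and using $2-p\ge1$, gives

$$G^{-1}pq(1-q)\le\bar g_h\le G\,pq(1-q).\tag{16}$$

## C PROOF OF THE TIME–EXPOSURE INEQUALITY

### C.1 Proof of Proposition 2

Define $I(s)$ in the same way as $\tau(s)$, but counting all informative groups. Write $N_s=N(\theta(s))$, and suppose that $\tau(s)\le B$. Note that $B\ge\lambda\ge1$.

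**Step 1: groups without failures.** The fallback bias $\beta=(b_D)_0$ accumulates $g_0$. By Eqs. (12) and (14),

$$\beta(s)-\beta(0)\le\frac{\tau}{2}-\frac{I-\tau}{4G}.$$

Since $|\beta|\le\sqrt N$ and $N_0\le B$, we obtain

$$I(s)\le7GB+4G\sqrt{N_s}.\tag{17}$$

**Step 2: norm growth.** For expected updates, let $\chi$ indicate that the group is informative. Equations (10), (12), and (13) give

$$\dot N=2D\,\mathbb E\langle z,g\rangle\le D\,\mathbb E[\chi Z]\le D\lambda\dot I+D\,\mathbb E(Z-\lambda)_+\le D\lambda\dot I+D/t.$$

For sampled updates, Eq. (13) shows that, with probability at least $1-\delta/2$, all $Mt/\eta$ groups have $Z\le\lambda$. Work on this event, and assume inductively that $N\le R$ at all updates before $s$. A step with average direction $v$ changes $N$ by

$$2\eta\langle\Gamma\theta,v\rangle+\eta^2\langle v,\Gamma v\rangle\le\frac\eta M\sum_{\rm informative}\big(D\lambda+\eta D\|J\|_{\rm op}^2\big).$$

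Here we used Eqs. (10) and (12), the bound $\|\Gamma\|\le D$, and convexity of the squared norm. Equations (7) and (11) give $\eta\|J\|_{\rm op}^2\le\lambda$. For both dynamics, therefore,

$$N_s\le B+D+2D\lambda I(s)\le2D\lambda\,(B+I(s)).\tag{18}$$

**Step 3: closing the inequality.** Combining Eqs. (17) and (18) yields

$$N_s\le16DG\lambda B+8DG\lambda\sqrt{N_s}\le16DG\lambda B+\tfrac12N_s+32D^2G^2\lambda^2.$$

Since $\lambda\le B$, this gives $N_s\le R$ and completes the induction. Equation (17) now gives $I(s)\le50DG^2B$.

**Step 4: undecided prompts.** A group is informative whenever its first two rollouts consist of one attempt and one fallback. This has probability $2\mathbb E[p(1-p)]$, which proves Eq. (8) for expected updates.

For sampled updates, list the groups in order. Let $\chi_i$ indicate that group $i$ is informative, and let $\alpha_i$ be its conditional mean. The conditional mean of $e^{-\chi_i}$ is at most $e^{-\alpha_i/2}$, so $\exp\sum_i(\alpha_i/2-\chi_i)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/2$, all partial sums satisfy

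$$\tfrac12\sum_i\alpha_i\le\sum_i\chi_i+\log(2/\delta).$$

Multiplying by $\eta/M\le1$ gives $\int_0^s\mathbb E[p(1-p)]\le I(s)+\lambda\le51DG^2B$. □

### C.2 Proofs of Lemma 1 and Theorem 3

Under the connected law $\nu$,

$$\mathbb E_\nu[p]\,\mathbb E_\nu[1-p]=\mathbb E_\nu[p(1-p)]+\operatorname{Var}_\nu p.$$

Because $p\in[0,1]$ and $|\nabla p|\le\Lambda p(1-p)$,

$$\operatorname{Var}_\nu p\le\inf_a\mathbb E_\nu|p-a|\le\kappa\Lambda\,\mathbb E_\nu[p(1-p)].$$

The logarithms of $p$, $1-p$, and $p(1-p)$ are each $1$-Lipschitz in $L$. Passing between $\nu$ and $\mu$ therefore changes each of the three expectations by a factor of at most $e^{\omega\Lambda}$. This proves Lemma 1.

Since $\tau$ is nondecreasing, $\tau(s)\le B$ implies $N\le R$ throughout $[0,s]$. Integrating the lemma and applying Eq. (8) proves Theorem 3. □

### C.3 Proof of Corollary 1

With mean-centered advantages, $\mathbb E[g\mid x]$ is $(G-1)/G$ times the logit gradient of the reward at $x$. By the chain rule, mean reward $V$ satisfies $\dot V=\frac G{G-1}\|\dot\theta\|^2\ge0$. Also $V-1/2=\mathbb E[p(q-1/2)]\le\bar p/2$. Hence $\bar p\ge2\Delta$ at all times, and Theorem 3 gives the claim. □

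## D PROOF OF GLOBAL RECOVERY

The upper bound in Eq. (16) gives $\dot h_j\le(G/\rho)e^{-h_j}$. Integrating,

$$h_j(t)-h_j(0)\le\log(1+Gt/\rho)+\log(1/q_j(0)).$$

The lower bound in Eq. (16), together with $1/q_j=1+e^{-h_j}$, then gives

$$\int_0^t\mathbb E[\mathbf 1_{A_j}p(1-q)]\le\rho G\int_{h_j(0)}^{h_j(t)}(1+e^{-h})\,dh\le\rho G\left(\frac2{q_j(0)}+\log(1+Gt/\rho)\right).$$

Summing over skills,

$$\frac{\tau(t)}G\le\int_0^t\mathbb E[p(1-q)]\le C(Q+m\log t).\tag{19}$$

Choose $C_1$ so that $B_t\ge\max\{\tau(t),N_0,\lambda\}$. Choose $C_2$ so that $\Lambda_t\ge\Lambda$ when $B=B_t$. Theorem 3 gives $P(t)\le CB_t(1+\kappa\Lambda_t)$.

By Proposition 1, $\bar p\ge c\Psi(t_0)$ on $[t_0,t]$. Since $1-S=(1-\bar p)+\mathbb E[p(1-q)]$ and $\Psi\le C$, Eq. (19) yields

$$\int_{t_0}^t(1-S(s))\,ds\le\frac{CB_t(1+\kappa\Lambda_t)}{\Psi(t_0)}.$$

Finally, Eq. (3) and the monotonicity of $\Psi$ give $1-S(t)\le C(1-S(s))$ for every $s\le t$. This proves Theorem 1. □

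## E PROOF OF SHARPNESS

### E.1 Construction

Shifting $A_1$ left by $\omega$ gives the uniform law on $[-3,1]$, so the prompt law is $(2,\omega)$-connected.

Use hidden layers of width one without biases. Set every hidden weight to $w>0$, the fallback and attempt output weights to $w/\sqrt2$ and $-w/\sqrt2$, and the output biases to zero. The vector field is smooth while the hidden weights are positive, and it preserves these relations among the weights. Let $a$ be the attempt bias minus the fallback bias, and put $r=\sqrt2\,w^D$. Then

$$L(x)=a-rx_+\quad(D\ge2),\qquad L(x)=a-rx\quad(D=1).$$

Take $r(0)\ge4$ to be a sufficiently large constant. Initially $p\ge1/2$ on $A_0$ and $p\le1/2$ on $A_1$. Hence $\Psi(0)\ge(3/4-1/4)F(1/2,1)>0$.

Let $T\le T_{\rm rev}$ be the time at which $q_1=1/4$. We may assume that $T<\infty$, and we work on $[0,T]$. By Eq. (15), $\bar g_\ell$ is positive on $A_0$ and negative on $A_1$, and $c\sigma'(L)\le|\bar g_\ell|\le C\sigma'(L)$. The updates give

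$$\dot a=2\,\mathbb E[\bar g_\ell],\qquad\frac{d}{dt}w^2\ge2r\,\mathbb E\big[\mathbf 1_{A_1}\,x\,|\bar g_\ell|\big].\tag{20}$$

The second relation is an equality for $D\ge2$. In particular, $r$ increases. Since $L\ge a$ on $A_0$, we also have $\dot a\le Ce^{-a}$, and so

$$e^{a(t)}\le1+Ct.\tag{21}$$

### E.2 Exposure steepens the gate

Put $y=a-r\omega$, so that the logits on $A_1$ range from $y-r$ to $y$. We claim that $y<r/2$ throughout.

This holds initially. At a first time of equality, $a\ge r/2$, and

$$\dot a\le Ce^{-r/2}-\frac cr\big(\sigma(r/2)-\sigma(-r/2)\big)<0,$$

because $r\ge r(0)$ is large. Then $y-r/2$ has negative derivative, a contradiction.

Define

$$U(t)=\int_0^t\mathbb E[\mathbf 1_{A_1}p],\qquad H=\int_0^r\sigma(y-v)\,dv,$$

so that $\dot U=H/(4r)$. Substituting $x=\omega+v/r$ in Eq. (20) and integrating by parts gives

$$\frac d{dt}w^2\ge\frac cr\int_0^rv\,\sigma'(y-v)\,dv=\frac cr\big(H-r\sigma(y-r)\big).$$

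Since $y<r/2$ and $r\ge4$, we have $\sigma(y-r/2)/\sigma(y-r)\ge e^{r/2}/2\ge3$. Splitting $H$ at $v=r/2$ gives $H\ge2r\sigma(y-r)$. Thus $\frac d{dt}w^2\ge c\dot U$, and

$$r\ge c\,U^{D/2}.\tag{22}$$

### E.3 A steep gate delays exposure

By Eq. (16), $-\frac d{dt}(1/q_1)\le(G/\rho)\dot U$. Hence $U(T)\ge c/q_0$ for $q_0\le1/8$. While $U\ge U(T)/2$, Eq. (22) gives $r\ge r_*:=c\,q_0^{-D/2}$.

Moreover, $H\le\log(1+e^y)$. Integrating $\dot U$ over this period and using Eq. (21), we obtain

$$c\,q_0^{-(1+D/2)}\le T\log\big(1+(1+CT)e^{-\omega r_*}\big).$$

Bounding the logarithm by $\log(2+CT)$ gives the first term of Eq. (6). Bounding it by $(1+CT)e^{-\omega r_*}$ gives $T\ge e^{\omega r_*/2}$ for small $q_0$, which is the second. This proves Theorem 2. □

For $\omega=0$, Eq. (5) makes $T$ polynomial. At that time, Eqs. (21) and (22) give $\log p(x)\le-cxq_0^{-D/2}+O(\log(1/q_0))$ for $x\in A_1$. This is the pointwise valley described in Section 3.4.

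## F PROOF FOR FINITE PROMPT SETS

We use two published bounds on Rademacher complexity.

1. Scalar depth-$D$ ReLU networks without biases, with layer Frobenius norms at most $M_k$ and input norms at most $X$, have complexity at most $X(\sqrt{2D\log2}+1)\prod_kM_k/\sqrt n$ (Golowich et al., 2018, Theorem 1).
2. Composing a vector-valued class with a $1$-Lipschitz scalar function gives complexity at most $\sqrt2$ times the sum of the coordinate complexities (a consequence of Maurer, 2016, Corollary 4).

Append a constant coordinate to the input and to each hidden layer. This absorbs the biases into matrices of Frobenius norm at most $\sqrt{1+R}$. The functions $p$, $-p$, and $p(1-p)$ are $1$-Lipschitz in $z$. Each of the three resulting classes therefore has complexity at most $CK(1+x_{\max})\Lambda/\sqrt n$.

Let $\nu$ be the population law. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$, all networks with $N\le R$ satisfy

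$$|\mathbb E_\mu p-\mathbb E_\nu p|\le\xi/2,\qquad\mathbb E_\nu[p(1-p)]\le\mathbb E_\mu[p(1-p)]+\xi/2.$$

The map $y\mapsto y(1-y)$ is $1$-Lipschitz on $[0,1]$. Applying Lemma 1 to $\nu$ with $\omega=0$ now proves Proposition 3. □
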